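# how dense data crystallises sparse dictionaries: antipodal pairs in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) trained on language models contain dense latents that come in antipodal pairs. Is each pair a variable used by the network, or could the objective have built it? We answer this by solving nonnegative L1 dictionary learning globally on data with no preferred directions: a standard Gaussian in $d$ dimensions. After charging an explicit price per latent, the excess loss of any dictionary of any width is comparable to its squared distance from $d$ orthogonal antipodal pairs, with missing and surplus latents counted in that distance. The constants depend on neither dimension nor width. Hence such pairs are the only optimum at width $2d$. The optimal width stays at exactly $2d$ over an interval of prices, and approximate pairing survives perturbation of the data and imperfect training. If the variances are made slightly unequal, the pairs choose directions that mix the principal components so as to equalise variance. The proof also gives a closed-form loss floor at every width. In sum, the objective alone can determine the pairing, number and orientation of dense latents.

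## 1 introduction

Dictionary learning describes each datapoint as a combination of a few learnt directions. In the form of SAEs it has become a standard way to read neural network representations (Bricken et al., 2023). Yet parts of these representations are not sparse. Sun et al. (2025) study latents that fire on 10 to 50% of tokens. These latents track a particular subspace, and their dictionary vectors tend to form antipodal pairs.

What should we conclude on seeing such a pair? Dorrell (2026) argues that SAE oddities should first be checked against what optimality alone imposes. That paper shows that a dense *scalar* is optimally split between two opposed latents. But a line has only two directions. In a dense *subspace*, a dictionary could use a simplex, a product of polygons, or a disordered spread of directions. If one of these were optimal for featureless data, an observed pair would be evidence that the network had singled out an axis.

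Settling this requires the global minimiser of a nonconvex problem in arbitrary dimension. First-order conditions cannot rank the competitors, and the known convex reformulations need more latents than datapoints.

Here we solve the problem for Gaussian data. Orthogonal antipodal pairs are optimal, and each departure from them costs loss in proportion to its size, uniformly in dimension. This uniformity is the hard part of the proof, and it has the main consequences: the pairs persist as the latent budget changes, and approximately so as the data is perturbed. We then ask where the pairs point, and find that the objective mixes independent Gaussian variables even when their variances distinguish them.

## 2 related work: 3 neighbouring threads

**Optimal Dictionaries** Identifiability theory mostly asks whether a planted sparse dictionary is a local optimum (Gribonval & Schnass, 2010), the only sharp one (Wang et al., 2020), or recovered by near-optimal dictionaries (Peng et al., 2026). Our data has no planted dictionary. The closest work is Dorrell (2026), who solves our objective for scalar data and, following Bach et al. (2008), for very wide dictionaries on a finite dataset. We know of no earlier global solution for full-dimensional Gaussian data at an overcomplete finite width in every dimension.

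**Dense Latents & Latent Allocation** Beyond antipodality, Sun et al. (2025) report that pairing strengthens with firing frequency, and that most dense latents do not align with leading principal components. Michaud et al. (2025) model an SAE as dividing its latents between subspaces. They observe that trained SAEs stop improving at about two latents per dimension on spherical shells. Shevchenko et al. (2023) solve a different Gaussian problem, compression by two-layer autoencoders with a fixed activation.

**Extremal Geometry** Orthogonal antipodal pairs form a cross-polytope, which minimises a wide class of pairwise energies (Cohn & Kumar, 2007). Our loss is not a sum over pairs. Recent advances on problems of this kind include Mulgund's (2026) proof of the weak simplex conjecture. Closer to us, Ivanov (2026) uses Gaussian measures of normal cones to show that $2d$ half-spaces containing the unit ball share a point of norm $\sqrt d$. Those results concern other functionals. Ours adds a comparison across all widths, with a sharp dimension-free remainder. We borrow two ideas: the lasso degrees-of-freedom identity (Zou et al., 2007), and the constraint-freezing random walk of Lovett & Meka (2015).

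## 3 problem, main theorem, & outline

**Dictionary Learning & Notation** A dictionary $W$ has $m$ unit columns $w_i\in\mathbb R^d$, called atoms. For $\lambda>0$ and $x\sim N(0,I_d)$, the population version of Dorrell's objective is

$$
\ell_W(y)=\min_{z\ge0}\ \|y-Wz\|^2+2\lambda\|z\|_1,\qquad \mathcal L(W)=\min_b\ \mathbb E\,\ell_W(x-b). \tag{1}
$$

Other means and isotropic variances follow by translation and rescaling. For a standard normal $\xi$ with density $\varphi$, write

$$
Q(t)=\mathbb P(\xi>t),\qquad \psi(t)=\mathbb E(\xi-t)_+=\varphi(t)-tQ(t),\qquad q(t)=\mathbb E(\xi-t)_+^2=Q(t)-t\psi(t).
$$

When no argument is shown, these are evaluated at $\lambda$.

**Crosses & Defects** A *cross* is a dictionary $\{\pm o_1,\dots,\pm o_d\}$ with $o_1,\dots,o_d$ orthonormal. Its optimal bias is zero, its latents are $(\langle \pm o_j,x\rangle-\lambda)_+$, and its loss is $d(1-2q)$.

To compare $W$ with a cross, match some atoms of $W$ one-to-one with vectors of the cross. Add the squared distances between matched vectors to the number of unmatched vectors on both sides. The *defect* $\operatorname{def}(W)$ is the minimum of this total over all crosses and matchings. It is at least $|m-2d|$, and it vanishes only when $W$ is a cross.

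**Main Theorem** Define a price per latent, and the priced excess loss, by

$$
\tau=q-\pi\psi^2>0,\qquad \Delta(W)=\mathcal L(W)-d(1-2q)+\tau\,(m-2d). \tag{2}
$$

**Theorem 1.** *For each $\lambda>0$ there are constants $c_\lambda,C_\lambda>0$ such that, for every dimension $d$, width $m$ and dictionary $W$,*

$$
c_\lambda\operatorname{def}(W)\ \le\ \Delta(W)\ \le\ C_\lambda\operatorname{def}(W). \tag{3}
$$

*In particular, the global minimisers of (1) at width $2d$ are exactly the crosses.*

**Encoder Architecture** No encoder can beat the optimal codes in (1), and a tied ReLU encoder produces the optimal codes of a cross. The lower bound in (3) and the identification of the optimum therefore also hold for vanilla L1 SAEs. At this optimum each latent fires with probability $Q<1/2$.

**Outline**

- In section 4 we find a quantity that is monotone in $\lambda$ for every dictionary, and explain how it leads to Theorem 1.
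- In section 5 we show that the optimal width locks at $2d$, and that pairing is robust.
- In section 6 we determine where the pairs point when variances differ slightly.
- In section 7 we give a loss floor at every width.

## 4 hidden thresholds, and a monotonicity formula

**Every Latent is a ReLU** Fix any $W$ and an optimal bias, and put $\xi_i=\langle w_i,x\rangle$. In appendix A we show that optimal codes can be chosen so that

$$
z_i=(\xi_i-\theta_i)_+, \tag{4}
$$

where $\theta_i\in(-\infty,\infty]$ depends only on the part of $x$ orthogonal to $w_i$. All competition between latents enters through these thresholds. For Gaussian data, $\theta_i$ is independent of $\xi_i$.

**A Conservation Law** Let $r=x-b-Wz$ be the residual, $L_1=\mathbb E\|z\|_1$ and $L_0=\mathbb E\|z\|_0$. Then (4) gives a form of the degrees-of-freedom identity:

$$
\mathbb E\|r\|^2+\lambda L_1+L_0=d. \tag{5}
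$$

**Monotonicity** Let $h=\varphi/Q$ be the Gaussian hazard rate, and define

$$
\beta(t)=h(\lambda)\big(\psi(t)-\psi(\lambda)\big)-\big(Q(t)-Q(\lambda)\big),\qquad \mathcal D=\sum_i\mathbb E\,\beta(\theta_i).
$$

The function $\beta$ is nonnegative and vanishes only at $t=\lambda$. So $\mathcal D$ measures how far the thresholds are from those of a cross. Holding $W$ fixed, for almost every $\lambda$,

$$
\frac{d}{d\lambda}\left(\frac{\Delta}{\psi^2}\right)=\frac{2Q}{\psi^3}\,\mathcal D\ \ge 0. \tag{6}
$$

Since $\liminf_{\lambda\to0}\Delta\ge0$, this proves $\Delta\ge0$ for every dictionary.

**Intuition** By (5), the loss is $d-L_0+\lambda L_1$. A dictionary should therefore obtain as much firing as possible for its L1 cost. At a given firing rate, a constant threshold is the cheapest. Thresholds fluctuate when atoms that overlap fire together. A cross avoids this, since orthogonal atoms do not overlap and antipodal atoms never fire together.

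**From Thresholds to Geometry** Appendix B proves a quantitative converse: $\operatorname{def}(W)\le C(\Delta+\mathcal D)$. There are two obstacles. An arbitrary dictionary can be badly conditioned, and $\mathcal D$ controls large code errors only through their first moment. Two Brownian constructions overcome these without any dependence on $d$. The optimality conditions then force all but $C\mathcal D$ atoms to have exactly one nearly opposite partner.

## 5 locking at two latents per dimension

In the allocation model of Michaud et al. (2025), a dense subspace competes for latents with the rest of the representation. We summarise this competition by a price $\kappa$ per latent, and minimise $\mathcal L(W)+\kappa m$ over all widths.

**Corollary 2.**

*(a) If $|\kappa-\tau|<c_\lambda$, then in every dimension the minimisers of $\mathcal L(W)+\kappa m$ are exactly the crosses.*

*(b) Let $|\kappa-\tau|\le c_\lambda/2$ and $\epsilon\le1$. Take any data distribution within Wasserstein-2 distance $\epsilon\sqrt d$ of $N(0,I_d)$. Every dictionary within $\epsilon d$ of the optimal priced loss for that data satisfies $\operatorname{def}(W)\le14\epsilon d/c_\lambda$.*

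*(c) Any price at which crosses are optimal in every dimension lies in $[q-4Q^2,\ q]$.*

Part (a) says that the optimal loss, as a function of width, has a corner at $2d$ that does not flatten as $d$ grows. Modest changes in the budget leave the code of the dense subspace unchanged. Part (b) covers mildly non-Gaussian data, unequal variances and imperfect optimisation.

Part (c) shows that the locking is specific to dense latents. The relative width of the price interval is at most $4Q^2/q$, which tends to zero with the firing rate $Q$. This fits the observed link between density and antipodality.

## 6 where the pairs point

For isotropic data every rotation of a cross is optimal. One might expect unequal variances to align the pairs with the principal axes, which are independent variables in the data. The objective selects a different basis.

**Theorem 3.** *Fix $d$, $\lambda>0$ and a symmetric matrix $\Theta$. Let $W_\epsilon$ be globally optimal at width $2d$ for data $N(0,I+\epsilon\Theta)$. Every limit point of $W_\epsilon$ as $\epsilon\downarrow0$ is a cross satisfying*

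$$
o_j^T\Theta\,o_j=\frac{\operatorname{Tr}\Theta}{d}\qquad\text{for all }j. \tag{7}
$$

For example, two independent Gaussian variables with slightly different variances are encoded along the two diagonals. Each pair is an equal mixture of both variables.

**Intuition** A cross can exploit unequal variance by aligning with it, or by sitting obliquely and leaning its atoms towards it. Both gains are second order in $\epsilon$. Appendix D shows that leaning gains more, at every $\lambda$.

## 7 a loss floor at every width

If $m>d$, define $t_0$ by $Q(t_0)=d/m$ and set $a=-t_0/\psi(t_0)$. If $m\le d$, set $a=1$.

**Theorem 4.** *Let $t$ be the unique solution of $t+a\psi(t)=\lambda$. Every dictionary of width $m$ satisfies*

$$
\mathcal L(W)\ \ge\ d-m\big(Q(t)-\lambda\psi(t)\big). \tag{8}
$$

*Equality is attained by orthonormal atoms when $m\le d$, and by crosses when $m=2d$.*

This is a baseline that needs no training. If an SAE's population loss on whitened data lies below (8), it has exploited non-Gaussian structure.

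## 8 discussion

Dictionary learning can turn a rotationally symmetric distribution into exactly one antipodal pair per dimension. The pairs are stable under changes in the latent budget, and they can be mixtures of the underlying variables. So pairing, even when it persists across SAE sizes, does not by itself show that the network uses a pair's axis. This is compatible with the evidence of Sun et al. (2025) that the dense *subspace* is intrinsic to the network. Claims about individual axes need separate support, such as their interventions.

The results have limits. We study global optima of the L1 objective, and do not treat training dynamics or the TopK and JumpReLU objectives. The constant $c_\lambda$ from our proof is small, and we do not determine the optimum at general widths or prices. The price is a model of competition with other features: we have not proved that an SAE trained on mixed sparse and dense data separates the two. Theorem 3 is perturbative and holds at fixed dimension.

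## References

- Bach, Mairal & Ponce (2008). Convex sparse matrix factorizations. arXiv:0812.1869.
- Bricken et al. (2023). Towards monosemanticity. *Transformer Circuits Thread*.
- Cohn & Kumar (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*
- Dorrell (2026). How optimality structures sparse dictionaries. arXiv:2606.02385.
- Gribonval & Schnass (2010). Dictionary identification: sparse matrix-factorisation via ℓ1-minimisation. *IEEE Trans. Inf. Theory*.
- Ivanov (2026). Zong's problem on 2d half-spaces containing the unit ball. arXiv:2609.38394.
- Lovett & Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*
- Michaud, Gorton & McGrath (2025). Understanding sparse autoencoder scaling in the presence of feature manifolds. arXiv:2509.02565.
- Mulgund (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
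- Peng, Kleinberg & Garg (2026). A testable theory of atomic features. arXiv:2610.05794.
- Shevchenko, Kögler, Hassani & Mondelli (2023). Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*.
- Sun, Stolfo, Engels, Wu, Rajamanoharan, Sachan & Tegmark (2025). Dense SAE latents are features, not bugs. arXiv:2506.15679.
- Wang, Wu & Yu (2020). Unique sharp local minimum in ℓ1-minimization complete dictionary learning. *JMLR*.
- Zou, Hastie & Tibshirani (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.*

## A Thresholds & Monotonicity

### A.1 Preamble

We use $\psi'=-Q$, $q'=-2\psi$, $h(t)-t=\psi(t)/Q(t)$, and the standard bounds $0<h'<1$. The price $\tau$ vanishes at $0$ and $\infty$, and $\tau'=2\psi(\pi Q-1)$ changes sign once, from positive to negative. So $\tau>0$.

A code $z\ge0$ is optimal for $y$ exactly when $r=y-Wz$ satisfies the KKT conditions

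$$
\langle w_i,r\rangle\le\lambda,\qquad\text{with equality if }z_i>0. \tag{9}
$$

Thus $r$ is the projection of $y$ onto $\{r:W^Tr\le\lambda\mathbf 1\}$. Both $r$ and the fit $v=Wz$ are unique and 1-Lipschitz in $y$. Also $\nabla\ell_W=2r$ and $\lambda\|z\|_1=\langle r,v\rangle\le\|y\|^2$, so the codes have all moments.

Since $\|Wz\|\le\|z\|_1$, we have $\ell_W(y)\ge2\lambda\|y\|-\lambda^2$. An optimal bias therefore exists, and at it $\mathbb Er=0$.

### A.2 The Threshold Form

The optimal codes for $y$ form a compact polytope. Let $z(y)$ be its lexicographically least point, which is a semialgebraic and hence measurable choice. We claim that

$$
z(y+sw_i)=z(y)+s\mathbf e_i\qquad\text{whenever } z_i(y)>0\text{ and }s>-z_i(y).
$$

Call the right side $z'$. It satisfies (9) with the same residual and support as $z(y)$, so it is optimal. Suppose $z''$ were a lexicographically smaller optimum. For small $\epsilon>0$, the code $z(y)+\epsilon(z''-z')$ would then be a smaller optimum for $y$, a contradiction.

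So along each line parallel to $w_i$, the latent $z_i$ is either identically zero or a ReLU of slope one. This is (4). Conditioning on $\theta_i$ gives

$$
\mathbb Ez_i=\mathbb E\psi(\theta_i),\qquad \mathbb P(z_i>0)=\mathbb EQ(\theta_i)=\mathbb E[\xi_iz_i].
$$

Hence $\mathbb E\langle x,r\rangle=d-\mathbb E\langle x,v\rangle=d-L_0$. On the other hand, $x=b+r+v$ and $\mathbb Er=0$ give $\mathbb E\langle x,r\rangle=\mathbb E\|r\|^2+\lambda L_1$. This proves (5), and therefore

$$
\mathcal L=d-L_0+\lambda L_1. \tag{10}
$$

### A.3 Monotonicity

As an infimum of affine functions of $\lambda$, the loss $\mathcal L$ is concave and locally Lipschitz on $(0,\infty)$. Wherever it is differentiable, $\mathcal L'=2L_1$.

Put $Z=\mathcal L-d+mq$, so that $\Delta/\psi^2=Z/\psi^2-\pi(m-2d)$. By (10),

$$
Z=\lambda(L_1-m\psi)-(L_0-mQ),\qquad Z'=2(L_1-m\psi).
$$

Therefore

$$
Z+\frac{\psi}{2Q}Z'=h(\lambda)(L_1-m\psi)-(L_0-mQ)=\mathcal D,
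$$

which is the identity in (6). Since $\beta'(t)=Q(t)\big(h(t)-h(\lambda)\big)$ and $\beta(\lambda)=0$, we have $\beta\ge0$. Finally, $q(0)=1/2$, $\tau(0)=0$ and $\mathcal L\ge0$ give $\liminf_{\lambda\to0}\Delta\ge0$. So **$\Delta\ge0$ for every dictionary**.

### A.4 Proof of Theorem 4

We have $a\le1$, because $\psi(t_0)>-t_0$. Thus $t+a\psi(t)$ is strictly increasing, takes every positive value, and defines $t(\lambda)$ with $t'=1/(1-aQ(t))$.

Let $B$ be the right side of (8). The identity $\varphi(t)-\lambda Q(t)=\psi(t)(1-aQ(t))$ gives $B'=2m\psi(t)$ and $h(t)>\lambda$. The inequality $\beta\ge0$, with base point $t$ in place of $\lambda$, gives $L_0-mQ(t)\le h(t)(L_1-m\psi(t))$. By (10), almost everywhere,

$$
\mathcal L-B\ \ge\ -\tfrac12\big(h(t)-\lambda\big)(\mathcal L-B)'.
$$

So $\mathcal L-B$ is increasing wherever it is negative. If it were ever negative, it would stay bounded away from zero and negative as $\lambda\downarrow0$. For $m>d$ this is impossible because $B\to0$. For $m\le d$ it is impossible because $B\to d-m$, while the directions outside the span of $W$ give $\mathcal L\ge d-m$.

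For $m=2d$ we have $a=0$, $t=\lambda$ and $B=d(1-2q)$. For $m\le d$, take orthonormal atoms with $z_i=(\xi_i-t)_+$ and centre the residual. Each encoded coordinate costs $\operatorname{Var}(\xi_i-z_i)+2\lambda\psi(t)=1-Q(t)+\lambda\psi(t)$, which attains (8). ∎

## B Dimension-Free Stability

### B.1 Preamble

Fix $W$, $\lambda$ and an optimal bias. Constants $c,C>0$ depend only on $\lambda$, uniformly over compact subsets of $(0,\infty)$. Our goal is

$$
\operatorname{def}(W)\le C(\Delta+\mathcal D). \tag{11}
$$

Write $f(s)=(s-\lambda)_+$, $\bar f=f-\psi$, $e_i=z_i-f(\xi_i)$ and $\chi(s)=\min(s^2,|s|)$.

The formula for $\beta'$ shows that $\beta(t)\ge c\chi(t-\lambda)$ for $t\le\lambda+1$, and $\beta(t)\ge c$ for larger $t$. Always $|e_i|\le|\theta_i-\lambda|$, and $|e_i|\le f(\xi_i)$ when $\theta_i>\lambda$. By independence of $\theta_i$ and $\xi_i$,

$$
\sum_i\mathbb E\chi(e_i)+\sum_i\mathbb E\min\big((\theta_i-\lambda)^2,1\big)\le C\mathcal D. \tag{12}
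$$

Considering $|e|\le1$ and $|e|>1$ separately gives

$$
|eG|\le\epsilon G^2+(K+1/\epsilon)\chi(e)\qquad\text{for }|G|\le K,\ \epsilon>0. \tag{13}
$$

Realise $x=X_1$, where $X_s$ is a standard Brownian motion with filtration $\mathcal F_s$. For Lipschitz $Y$, the Clark–Ocone formula states

$$
Y(x)-\mathbb EY=\int_0^1\mathbb E[\nabla Y(x)\mid\mathcal F_s]\,dX_s.
$$

It implies the Poincaré inequality $\mathbb E\|Y-\mathbb EY\|^2\le\mathbb E\|\nabla Y\|_F^2$. We write $\Pi_V$ for the orthogonal projection onto $V$.

### B.2 Atoms Cannot Crowd

**Lemma 5.** *For an integer $k\ge\max(1,\mathcal D)$, the $\min(k,d)$ largest eigenvalues of $WW^T$ sum to at most $C_1k$.*

*Proof.* Write the sum as $\Lambda k$, and let $V$ be the span of the corresponding eigenvectors. We may assume $\Lambda\ge1/Q$. Every subspace $V'$ satisfies $\sum_i\|\Pi_{V'}w_i\|^2\le\Lambda\max(k,\dim V')$.

Set $K^2=2\Lambda$. Define, successively between hitting times,

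$$
F_t=\int_0^t\Pi_{V_s}\,dX_s,\qquad V_s=V+\operatorname{span}\{w_i:T_i<s\},
$$

where $T_i$ is the first time that $|\langle w_i,F_t\rangle|=K$, capped at $1$. Let $G_i=\langle w_i,F_{T_i}\rangle$ and $N=\#\{i:T_i<1\}$. The Itô isometry gives

$$
K^2\,\mathbb EN\le\sum_i\mathbb EG_i^2\le\Lambda(k+\mathbb EN).
$$

So $\mathbb EN\le k$ and $\sum_i\mathbb EG_i^2\le2\Lambda k$. Also $\mathbb EG_i^2\le1$, so $\mathbb P(T_i<1)\le K^{-2}\le Q/2$.

Because $v$ is 1-Lipschitz, Clark–Ocone gives $\mathbb E\langle v,F_1\rangle\le\mathbb E\dim V_1\le2k$.

After time $T_i$ we have $w_i\in V_s$, so $\langle w_i,F_1\rangle=G_i+\langle w_i,X_1-X_{T_i}\rangle$. Condition on $\mathcal F_{T_i}$ and on the part of $X_1$ orthogonal to $w_i$. The last increment is then a centred Gaussian, and $z_i$ is a nondecreasing function of it by (4). Their product has nonnegative mean. Therefore

$$
2k\ \ge\ \sum_i\mathbb E[z_iG_i]=\sum_i\mathbb E[f(\xi_i)G_i]+\sum_i\mathbb E[e_iG_i].
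$$

By Clark–Ocone again,

$$
\mathbb E[f(\xi_i)G_i]=\mathbb E\int_0^{T_i}\mathbb P(\xi_i>\lambda\mid\mathcal F_s)\,\|\Pi_{V_s}w_i\|^2ds\ \ge\ \|\Pi_Vw_i\|^2\,\mathbb P(\xi_i>\lambda,\ T_i=1).
$$

So the first sum is at least $Q\Lambda k/2$. By (12) and (13) with $\epsilon=Q/8$, the second is at least $-Q\Lambda k/4-C(K+1)\mathcal D$. Since $\mathcal D\le k$, we get $Q\Lambda/4\le2+C(\sqrt\Lambda+1)$, which bounds $\Lambda$. ∎

From now on, let $V$ be spanned by the eigenvectors of $WW^T$ with eigenvalue above $C_1$. Apply the lemma with $k=\lceil\max(1,\mathcal D)\rceil$. It gives $\dim V<k$, and in particular $V=\{0\}$ if $\mathcal D\le1$. In all cases,

$$
\dim V+\sum_i\|\Pi_Vw_i\|^2\le C\mathcal D. \tag{14}
$$

### B.3 Large Code Errors are Harmless

**Lemma 6.** *Let $Y(x)=A\tilde e(x)$, where $A$ is a fixed matrix with $\|A\|_{\rm op}\le\Lambda$ and $Y$ is $\Lambda$-Lipschitz. Then $\mathbb E\|Y-\mathbb EY\|^2\le C_\Lambda\sum_i\mathbb E\chi(\tilde e_i)$, where $C_\Lambda$ depends only on $\Lambda$.*

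*Proof.* Write $Y-\mathbb EY=\int_0^1B_s\,dX_s$ with $\|B_s\|_{\rm op}\le\Lambda$, and let $a_i$ be the columns of $A$. Define

$$
F_t=\int_0^tB_s(I-\Pi_s)\,dX_s.
$$

Here index $i$ is *frozen* once $|\langle a_i,F_t\rangle|$ reaches $1$, and $\Pi_s$ projects onto the span of the vectors $B_s^Ta_i$ for frozen $i$. A frozen coordinate stops moving, so $|\langle a_i,F_1\rangle|\le1$ for all $i$.

Let $S=\mathbb E\|F_1\|^2$. The Itô isometry and (13) give

$$
S=\mathbb E\langle Y,F_1\rangle=\sum_i\mathbb E[\tilde e_i\langle a_i,F_1\rangle]\le\epsilon\Lambda^2S+(1+1/\epsilon)\sum_i\mathbb E\chi(\tilde e_i).
$$

Taking $\epsilon=1/(2\Lambda^2)$ bounds $S$ as required. The final number $N$ of frozen indices satisfies $\mathbb EN\le\mathbb E\|A^TF_1\|^2\le\Lambda^2S$. Hence

$$
\mathbb E\|Y-\mathbb EY\|^2=S+\mathbb E\int_0^1\|B_s\Pi_s\|_F^2\,ds\le S+\Lambda^2\,\mathbb EN\le(1+\Lambda^4)S.\qquad∎
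$$

### B.4 An Explicit Residual

Let $a_i=w_i-\Pi_Vw_i$, so that $\|A\|_{\rm op}^2\le C_1$. Keep the indices $\mathcal I=\{i:\|a_i\|\ge1/2\}$, and let $U$ have columns $u_i=a_i/\|a_i\|$ for $i\in\mathcal I$. By (14),

$$
\|U\|_{\rm op}\le C,\qquad m-|\mathcal I|+\sum_{i\in\mathcal I}\|u_i-w_i\|^2\le C\mathcal D. \tag{15}
$$

Write $\zeta_i=\langle u_i,x\rangle$ and $\rho_{ij}=\langle u_i,u_j\rangle$. The map

$$
Y=\sum_{i\in\mathcal I}u_if(\zeta_i)-(I-\Pi_V)v
$$

is $C$-Lipschitz. It equals $A\tilde e$, where $\tilde e_i=f(\zeta_i)/\|a_i\|-z_i$ on $\mathcal I$ and $\tilde e_i=-z_i$ elsewhere. By (12), (15) and $\chi(s+t)\le4\chi(s)+4\chi(t)$, we have $\sum_i\mathbb E\chi(\tilde e_i)\le C\mathcal D$.

Lemma 6 now bounds the variance of $Y$ by $C\mathcal D$. Poincaré bounds the variance of $\Pi_Vv$ by $\dim V$. Since $r=x-(v-\mathbb Ev)$,

$$
r=x-\sum_{j\in\mathcal I}u_j\bar f(\zeta_j)+\nu,\qquad\mathbb E\|\nu\|^2\le C\mathcal D. \tag{16}
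$$

For $i\in\mathcal I$, define the interference felt by atom $i$, and its size:

$$
H_i=\sum_{j\in\mathcal I,\,j\ne i}\rho_{ij}\bar f(\zeta_j)-\psi,\qquad \eta_i=\mathbb E\big[\min(H_i^2,1)\,\mathbf 1_{\zeta_i>\lambda}\big].
$$

On $\{\zeta_i>\lambda\}$, equation (16) gives $H_i=\lambda-\langle u_i,r\rangle+\langle u_i,\nu\rangle$. By (4), (9) and the Lipschitz property of $r$, we have $0\le\lambda-\langle w_i,r\rangle\le(\theta_i-\xi_i)_+$. So on this event

$$
|H_i|\le|\theta_i-\lambda|+|\zeta_i-\xi_i|+|\langle u_i-w_i,r\rangle|+|\langle u_i,\nu\rangle|.
$$

Each of the middle two terms has second moment at most $\|u_i-w_i\|^2$, using Poincaré and $\mathbb Er=0$. With (12), (15) and (16),

$$
\sum_{i\in\mathcal I}\eta_i\le C\mathcal D. \tag{17}
$$

We may discard a further $C\mathcal D$ indices from $\mathcal I$ whenever we wish. Their terms can be absorbed into $\nu$, because $\|U\|_{\rm op}\le C$. Then (15)–(17) hold for the smaller set, with $H_i$ recomputed.

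### B.5 Each Atom Finds One Partner

**Lemma 7.** *For every sufficiently small $\epsilon>0$ there is $\eta_0>0$, depending only on $\epsilon$ and $\lambda$, with the following property. If $\eta_i\le\eta_0$, then exactly one index $i'$ has $\rho_{ii'}<-1+\epsilon$, and $\sum_{j\ne i,i'}\rho_{ij}^2\le\epsilon$.*

*Proof.* By (15), $\sum_j\rho_{ij}^2\le C$ and $H_i$ is $C$-Lipschitz. Its mean is $-\psi$, so $\mathbb EH_i^2\le C$. Using $|H|\le\min(|H|,1)(1+|H|)$ and Cauchy–Schwarz, we get $\mathbb E[|H_i|\mathbf 1_{\zeta_i>\lambda}]\le C\sqrt{\eta_i}$. Put

$$
M(s)=\mathbb E[H_i\mid\zeta_i=s]=\sum_{j\ne i}k_{\rho_{ij}}(s)-\psi,\qquad k_\rho(s)=\rho\,\mathbb E\bar f\big(\rho s+\sqrt{1-\rho^2}\,\xi\big).
$$

Then $\int_\lambda^{\lambda+1}|M|\le C\sqrt{\eta_i}$. For $s\in(\lambda,\lambda+1)$ we have three bounds.

1. The derivative $k_\rho'(s)=\rho^2\,\mathbb P(\rho s+\sqrt{1-\rho^2}\,\xi>\lambda)$ is nonnegative. It is at least $c_\epsilon\rho^2$ when $\rho\ge-1+\epsilon$.
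2. $|k_\rho(s)|\le C\rho^2$, since $\bar f$ is 1-Lipschitz and $\mathbb E\bar f(\xi)=0$.
3. $|k_\rho(s)-\psi|\le C\sqrt\epsilon$ when $\rho<-1+\epsilon$, since $k_{-1}(s)=\psi$.

A function with slope at least $\sigma$ on a unit interval has $L^1$ norm at least $\sigma/4$. By the first bound, the indices $j\neq i$ with $\rho_{ij}\ge-1+\epsilon$ therefore satisfy $\sum\rho_{ij}^2\le C\sqrt{\eta_i}/c_\epsilon$. This is at most $\epsilon$ for small $\eta_0$.

Let $n_i\le C$ count the indices with $\rho_{ij}<-1+\epsilon$. The other two bounds give $|n_i-1|\psi\le C(\sqrt\epsilon+\sqrt{\eta_i})$. So $n_i=1$. ∎

We fix $\epsilon$ in the next step, depending only on $\lambda$. Discard each atom with $\eta_i>\eta_0$, and each atom whose partner is such an atom. Every atom has at most $C$ near-antipodes, so by (17) this removes at most $C\mathcal D/\eta_0$ atoms. The rest form $n$ disjoint pairs $\{i,i'\}$.

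### B.6 Pairs are Nearly Orthogonal

Set $s_i^2=\sum_{j\ne i,i'}\rho_{ij}^2$, $\gamma_i=1+\rho_{ii'}$ and $\omega_i^2=s_i^2+\gamma_i^2\le2\epsilon$. We show that $\eta_i\ge c\,\omega_i^2$. The constants in this estimate do not depend on $\epsilon$. Write

$$
H_i=J_i-\gamma_i\psi+\rho_{ii'}f(\zeta_{i'}),\qquad J_i=\sum_{j\ne i,i'}\rho_{ij}\bar f(\zeta_j).
$$

The Hermite expansion gives $\operatorname{Cov}(f(\zeta_j),f(\zeta_l))=\sum_{k\ge1}\hat f_k^2\rho_{jl}^k$. Here $\hat f_2=\varphi/\sqrt2$ and $\hat f_3=\lambda\varphi/\sqrt6$ are nonzero, and each matrix $(\rho_{jl}^k)$ is positive semidefinite. The matrix $(\rho_{jl}^2+\rho_{jl}^3)$ has diagonal $2$ and absolute off-diagonal row sums at most $3\epsilon$. It therefore dominates the identity when $\epsilon\le1/3$. Hence $\|J_i\|_{L^2}\ge cs_i$. Also $J_i$ is centred and $Cs_i$-Lipschitz, so $\|J_i\|_{L^4}\le Cs_i$ by Gaussian concentration.

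Let $J_i^0=J_i(x-\zeta_iu_i)$. It is independent of $\zeta_i$, and $|J_i-J_i^0|\le s_i^2|\zeta_i|$. On $\{\zeta_i>\lambda\}$,

$$
f(\zeta_{i'})\le(\zeta_i+\zeta_{i'}-2\lambda)_+\le C(\zeta_i+\zeta_{i'})^4,
$$

and $\zeta_i+\zeta_{i'}$ has variance $2\gamma_i$. So $H_i\mathbf 1_{\zeta_i>\lambda}$ differs from $(J_i^0-\gamma_i\psi)\mathbf 1_{\zeta_i>\lambda}$ by at most $C\omega_i^2$ in $L^4$.

It follows that $H_i\mathbf 1_{\zeta_i>\lambda}$ has $L^2$ norm at least $c\omega_i-C\omega_i^2$, and $L^4$ norm at most $C\omega_i$. Since $\min(y^2,1)\ge y^2-y^4$, a sufficiently small fixed $\epsilon$ gives $\eta_i\ge c\,\omega_i^2$.

Let $\Gamma$ be the Gram matrix of $n$ exactly orthogonal antipodal pairs. By (17),

$$
\|U^TU-\Gamma\|_F^2=\sum_i\omega_i^2\le C\mathcal D. \tag{18}
$$

### B.7 Counting the Pairs

**Not Too Many** The matrix $\Gamma$ has $n$ eigenvalues equal to $2$, while $U^TU$ has rank at most $d$. So (18) gives $4(n-d)_+\le C\mathcal D$. Discard any surplus pairs, and put $k=d-n\ge0$.

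Let $U_\pm$ have columns $(u_i\pm u_{i'})/2$, one for each pair. By (18), the matrices $U_-^TU_--I$, $U_-^TU_+$ and $U_+^TU_+$ each have Frobenius norm at most $C\sqrt{\mathcal D}$.

Let $O$ be a $d\times n$ polar factor of $U_-$ with orthonormal columns, and let $\Pi=I-OO^T$, which has rank $k$. Then

$$
\|U_--O\|_F\le\|U_-^TU_--I\|_F,\qquad \|O^TU_+\|_F\le C\sqrt{\mathcal D},\qquad\|\Pi U_+\|_F^2\le\sqrt k\,\|U_+^TU_+\|_F,
$$

where the middle bound uses $\|U_+\|_{\rm op}\le C$. After ordering the columns,

$$
\|U-[O,-O]\|_F^2\le C\mathcal R,\qquad \mathcal R:=\mathcal D+\sqrt{k\mathcal D}. \tag{19}
$$

**Not Too Few** By Poincaré, (16) and (19),

$$
\mathbb E\|\Pi(r-x)\|^2\le2\|\Pi U\|_F^2\|U\|_{\rm op}^2+2\,\mathbb E\|\nu\|^2\le C\mathcal R.
$$

Let $o_1,\dots,o_k$ be an orthonormal basis of the range of $\Pi$, and add the atoms $\pm o_l$ to the original $W$. Keep the old codes and bias, and optimise only the new latents. This lowers the loss by

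$$
\sum_l\mathbb E\big(|\langle o_l,r\rangle|-\lambda\big)_+^2\ \ge\ 2kq-C\sqrt{k\mathcal R},
$$

where we used the triangle inequality in $L^2$ to compare $r$ with $x$. The enlarged dictionary has nonnegative priced excess loss, by appendix A.3. Since $q-\tau=\pi\psi^2$,

$$
2\pi\psi^2k\le\Delta+C\big(k^{1/2}\mathcal D^{1/2}+k^{3/4}\mathcal D^{1/4}\big).
$$

Young's inequality gives $k\le C(\Delta+\mathcal D)$.

Now complete $O$ to an orthonormal basis, and match the retained atoms with $[O,-O]$. At most $C\mathcal D$ atoms and exactly $2k$ vectors of the cross are unmatched. With (15) and (19), this proves (11).

### B.8 Proof of Theorem 1

**Lower Bound** Use subscripts for the value of the penalty. By (6) and $\Delta\ge0$, we have $\Delta_s\le C\Delta_\lambda$ for $s\in[\lambda/2,\lambda]$, and $\int_{\lambda/2}^\lambda\mathcal D_s\,ds\le C\Delta_\lambda$. The defect does not depend on the penalty. Averaging (11) over this interval gives $\operatorname{def}(W)\le C\Delta_\lambda$.

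**Upper Bound** Take a cross and matching that attain the defect. For each vector $o$ of the cross, let $w_o$ be its matched atom, or $0$ if it is unmatched. Give each matched atom the code $f(\langle o,x\rangle)$, give other atoms zero, and centre the residual. The L1 cost is at most that of the cross. The residual is

$$
r_0+\sum_o(o-w_o)\bar f(\langle o,x\rangle),
$$

where $r_0$, the residual of the cross, is $x$ clipped to $[-\lambda,\lambda]$ along each axis.

We have $\mathbb E[r_0\bar f(\langle o,x\rangle)]=\lambda\psi\,o$ and $\langle o-w_o,o\rangle\le\|o-w_o\|^2$. Different axes are independent, and $\mathbb E\bar f(\xi)^2\le1$. So the squared error rises by at most $(2\lambda\psi+2)\sum_o\|o-w_o\|^2$. Hence $\Delta\le(2\lambda\psi+2+\tau)\operatorname{def}(W)$. ∎

## C Locking & Robustness

Here we prove Corollary 2.

**(a)** The priced loss of $W$ exceeds that of a cross by

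$$
\Delta+(\kappa-\tau)(m-2d)\ \ge\ (c_\lambda-|\kappa-\tau|)\operatorname{def}(W).
$$

**(b)** The function $\sqrt{\ell_W}$ is an infimum of 1-Lipschitz functions. Changing the data therefore changes $\sqrt{\mathcal L(W)}$ by at most $\epsilon\sqrt d$. The Gaussian loss is at most $d$, so $\mathcal L(W)$ changes by at most $3\epsilon d$, for every $W$. The given dictionary is thus within $7\epsilon d$ of the optimal Gaussian priced loss. Now apply the inequality in (a).

**(c)** Deleting one atom from a cross raises the loss by at most $q$, so $\kappa\le q$.

Next add the atom $w=d^{-1/2}\sum_jo_j$ with code $f(\langle w,x\rangle)$, and recentre. This lowers the loss by

$$
2\,\mathbb E\big[f(\langle w,x\rangle)\langle w,r_0\rangle\big]-(q-\psi^2)-2\lambda\psi.
$$

By the Hermite expansion, with $\hat f_1=Q$, the expectation tends to $Q-2Q^2$ as $d\to\infty$. The gain tends to $q+\psi^2-4Q^2$, which $\kappa$ must at least match. ∎

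## D Slightly Unequal Variances

Here we prove Theorem 3. Constants in this appendix may depend on $d$ and $\Theta$.

### D.1 Reduction to Exact Pairs

By Theorem 1 and the perturbation bound in appendix C(b), $\operatorname{def}(W_\epsilon)\to0$. The optimal biases also tend to zero, since the loss is uniformly coercive in $b$ and a cross has the unique optimal bias $0$.

Near a cross, form the half-sum and half-difference matrices $U_\pm$ of the pairs. Normalise the columns of $U_-$, and write the result as $O(I+R)^{1/2}$, with $O$ orthogonal and $R$ symmetric with zero diagonal. Let $S$ collect the off-diagonal entries of $O^TU_+$. Because atoms have unit norm, $(O,R,S)$ determines the dictionary.

Rotate so that $O=I$. The covariance becomes $I+\Sigma$, with $\Sigma=\epsilon\,O^T\Theta O$.

The loss has a second-order Taylor expansion in $(R,S,b,\Sigma)$ at zero. To see this, write the data as $(I+\Sigma)^{1/2}x$, and let $\delta$ be the size of the parameters.

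- If $\|x\|\le c/\delta$, the two members of a pair cannot both attain equality in (9). The atoms that do attain it are then well conditioned, so the code is Lipschitz in the parameters with constant $C(1+\|x\|)$. The first-order Taylor remainder of $\ell_W$ is at most $C\delta^2(1+\|x\|)^2$.
- If $\|x\|>c/\delta$, that remainder is at most $C(1+\|x\|)^2\le C\delta^2(1+\|x\|)^4$.

For almost every $x$ the support is constant near zero, so $\ell_W$ is smooth there. Dominated convergence gives the expansion.

By Theorem 1, the linear terms in $(R,S,b)$ vanish. The same theorem, together with strict convexity in $b$, makes the quadratic form in $(R,S,b)$ positive definite. So these parameters are $O(\epsilon)$ at an optimum.

The symmetry $x\mapsto-x$ makes the loss even in $(S,b)$. There are thus no quadratic cross terms between $(S,b)$ and $(R,\Sigma)$. Up to an error $o(\epsilon^2)$, uniform in $O$, we may set $S=b=0$.

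### D.2 Aligning versus Leaning

Exact pairs act as signed latents. Let $y\sim N\big(0,(I+R)^{1/2}(I+\Sigma)(I+R)^{1/2}\big)$ be the data's inner products with one atom from each pair. Put $s_j=\operatorname{sign}(y_j)(|y_j|-\lambda)_+$.

Call $\operatorname{Tr}(I+\Sigma)$ minus the loss the *gain*. Expanding the inverse Gram matrix on the active set, the gain to second order is

$$
\mathbb E\Big[\|s\|^2-s^TRs+\sum_j\mathbf 1_{|y_j|>\lambda}(Rs)_j^2\Big].
$$

Put $p=2Q$. To the order needed, $\operatorname{Var}y_j=1+\Sigma_{jj}+(R\Sigma)_{jj}$, and $\mathbb Es_js_l=p^2(R_{jl}+\Sigma_{jl})$ for $j\ne l$. As a function of $\operatorname{Var}y_j$, the quantity $\mathbb Es_j^2$ has value $2q$, slope $p$ and second derivative $\lambda\varphi$ at $1$. Using $p-2q=2\lambda\psi$, the gain is

$$
2dq+p\operatorname{Tr}\Sigma+\frac{\lambda\varphi}{2}\sum_j\Sigma_{jj}^2+p(1-p)\operatorname{Tr}(R\Sigma)-2p\lambda\psi\|R\|_F^2+o(\epsilon^2).
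$$

After maximising over $R$, the part that depends on $O$ is

$$
\frac{\lambda\varphi}{2}\sum_j\Sigma_{jj}^2+\frac{p(1-p)^2}{8\lambda\psi}\sum_{j\ne l}\Sigma_{jl}^2. \tag{20}
$$

The second coefficient is strictly larger. Indeed, $\psi/Q$ is decreasing, so $\psi\le\varphi(0)p$. Jensen's inequality gives $1-p\ge2\lambda\varphi(0)e^{-\lambda^2/6}$. Together these give $p(1-p)^2>4\lambda^2\varphi\psi$.

Rotation preserves $\|\Sigma\|_F$ and $\operatorname{Tr}\Sigma$. So (20) is maximised exactly when $\sum_j\Sigma_{jj}^2$ is smallest, that is, when the diagonal is constant. Such a basis exists by the Schur–Horn theorem. Every limit point of $W_\epsilon$ therefore satisfies (7). ∎
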